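\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\Gb}{\bar{\mathbf{G}}}
\newcommand{\w}{\mathsf{w}}\newcommand{\y}{\mathsf{y}}\newcommand{\e}{\mathsf{e}}
\newcommand{\n}{\mathsf{n}}\newcommand{\f}{\mathsf{f}}\newcommand{\g}{\mathsf{g}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cJ}{\mathcal{J}}\newcommand{\cA}{\mathcal{A}}
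\newcommand{\LZ}{L_{Z_\Sigma}}\newcommand{\RZ}{R_{Z_\Sigma}}

\title{Vector Linear Secure Aggregation\\ with Side Information at the Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server computes a linear function $F$ of $K$ uniform inputs over $\Fq$ and must learn nothing more about a second linear function $G$. Yuan and Sun showed that the optimal total key rate is the conditional rank of $G$ given $F$. We ask what the rate becomes when the server already holds noisy observations of the inputs, which the users do not see. For independent $q$-ary symmetric observation channels, none of them noiseless, we find the optimal rate of zero-error schemes in closed form for all $F$, $G$ and noise levels. The answer depends on an explicit set of \emph{implicated} users. Perfect security costs as much as protecting $G$ together with their inputs. Vanishing leakage costs the conditional rank plus the information that the observations of these inputs carry about them, given $F$ and $G$. For example, if $F$ is the sum, every input is observed, and $F$ does not determine $G$, then arbitrarily weak observations raise the perfectly secure rate to $K-1$. The converse rests on the FKG inequality. We also solve this example when both decoding error and leakage rate are only required to vanish, find the key--leakage tradeoff for arbitrary memoryless additive noise, and extend the closed forms to almost all independent channels with at least $q$ outputs when $F$ is connected and does not determine $G$.
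\end{abstract}

\newpage
\allowdisplaybreaks

\section{Introduction}
In secure summation, $K$ users let a server compute the sum of their inputs and hide everything else. This takes $K-1$ key symbols per input symbol \cite{ZhaoSun}. Yuan and Sun \cite{YuanSun} showed that much less key suffices if only part of the data needs protection. Let $\bW$ be the matrix whose rows are the inputs. To compute $\bF\bW$ while protecting $\bG\bW$, the optimal total key rate is
\[
\rank(\bG|\bF)\triangleq\rank([\bF;\bG])-\rank(\bF),
\]
where a semicolon stacks rows. A single linear combination can thus be protected with one key symbol, however many users there are.

In this work, we ask whether this saving survives when the server knows a little about the inputs in advance, as it may in federated learning from earlier rounds. For full security the question does not arise, because the scheme of \cite{ZhaoSun} reveals only the sum whatever the server knows. The scheme of \cite{YuanSun}, in contrast, discloses further linear combinations of the inputs. They are harmless because they are independent of the protected function, and side information can destroy that independence. We therefore keep the model of \cite{YuanSun}, give the server a noisy observation of the inputs, and require that the messages add nothing to what it can infer about $\bG\bW$ from this observation and $\bF\bW$.

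One might expect the key rate to fall, since less uncertainty remains to be protected. It does not rise if the server knows fixed linear combinations of the inputs exactly (Remark \ref{rem:special}). Noisy observations behave differently. Our main result, Theorem \ref{thm:main}, gives the optimal rate of zero-error schemes for all $\bF,\bG$ when the input symbols are observed through independent symmetric channels, none of them noiseless. We identify a set of implicated users, whose inputs need not appear in $\bG\bW$ at all. For perfect security, the key must cover their inputs entirely. For vanishing leakage, it must cover the information that the server already has about their inputs. To see the size of the effect, let $1001$ users compute the sum of their bits and protect the bits of the first user. Without side information the key rate is $1$. If the server sees every bit flipped with probability $0.4$, the rate is about $30.05$ for vanishing leakage and exactly $1000$ for perfect security. The latter remains $1000$ for every flip probability in $(0,1/2)$.

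The main difficulty is the converse, which covers nonlinear schemes of any block length and any communication rate. We first show that the server's posterior distribution in an arbitrary scheme behaves like an additive mask. Security then forces a Fourier coefficient of this mask to vanish whenever the corresponding character of the observation noise is correlated with the protected function, given the computed one. We express these correlations through a random-cluster measure on the columns of $\bF$, and the FKG inequality \cite{FKG} rules out accidental cancellations at every noise level.

Three further results show how the answer depends on the model. Theorem \ref{thm:add} gives the tradeoff between key and leakage for any memoryless additive noise. Theorem \ref{thm:gen} extends the closed forms to almost all independent channels with at least $q$ outputs, where $q$ is the field size, provided that $\bF$ is connected and $\rank(\bG|\bF)\ge1$. Theorem \ref{thm:err} treats the sum, with all inputs observed through symmetric channels, when the server may decode with vanishing error. The single-letter part of our analysis follows the approach of Schieler and Cuff \cite{SchielerCuff} to the Shannon cipher system. Section \ref{sec:dis} discusses this and other related work.

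\section{Problem Statement}
User $k\in[K]\triangleq\{1,\dots,K\}$ has an input $W_k\in\Fq^{1\times L}$, and $\bW=[W_1;\cdots;W_K]$ is uniform. A source key $Z_\Sigma$ of $\LZ$ symbols, independent of $\bW$ and arbitrarily distributed, determines the individual keys $Z_1,\dots,Z_K$. User $k$ sends a message $X_k$, which is any function of $(W_k,Z_k)$, and we write $X=(X_k)_{k\in[K]}$. The computed and protected functions are
\[
F=\bF\bW,\qquad G=\bG\bW .
\]
As in \cite{YuanSun}, $\bF\in\Fq^{M\times K}$ has rank $M$ and no zero column. Entropies are in $q$-ary units.

The server also observes $\bY$, obtained by passing each column of $\bW$ through a fixed channel with finite output alphabet, independently across columns and independently of the key. The users know the channel but not $\bY$. We denote the $i$-th columns of $\bW,\bY,F,G$ by $\w^i,\y^i,\f^i,\g^i$, and drop the superscript for a generic column. Subscripts select users. Two classes of channels will be important.
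\begin{itemize}
\item \emph{Additive noise:} $\bY=\bW-\bE$, where $\bE$ is independent of $(\bW,Z_\Sigma)$ and its columns are i.i.d.\ copies of an arbitrary random vector $\e\in\Fq^K$. Since $\bW$ is uniform, $\bY$ is independent of $(\bE,Z_\Sigma)$.
\item \emph{Symmetric channels:} independently for each $k$, the symbol $\y_k$ equals $\w_k$ with probability $\theta_k\in[0,1)$, and is a fresh uniform symbol otherwise. This is additive noise with independent entries. User $k$ is \emph{observed} if $\theta_k>0$.
\end{itemize}
Correctness and leakage are defined by
\begin{align}
\mbox{[Correctness]}\quad & H(F\mid X)=0, \label{corr}\\
\mbox{[Leakage]}\quad & \Lambda\triangleq I(G;X\mid F,\bY). \label{leak}
\end{align}
If all transition probabilities are positive, as they are for symmetric channels, then (\ref{corr}) is equivalent to $H(F\mid X,\bY)=0$.

We consider three optimal total key rates, with no restriction on the lengths of the messages or the individual keys.
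\begin{itemize}
\item $\RZ^{\rm perf}$ is the infimum of $\LZ/L$ over correct schemes with $\Lambda=0$.
\item $\RZ(\delta)$, for $\delta\ge0$, is the least $R$ such that for every $\epsilon>0$ some correct scheme has $\LZ/L\le R+\epsilon$ and $\Lambda/L\le\delta+\epsilon$. Vanishing leakage is the case $\delta=0$.
\item $\RZ^{\rm err}$ is defined like $\RZ(0)$, except that instead of (\ref{corr}) the server must recover $F$ from $(X,\bY)$ with error probability at most $\epsilon$.
\end{itemize}

\section{Results}
Let $\cC=\ker\bF\subseteq\Fq^K$, and for $A\subseteq[K]$ let $\cC_A$ consist of the vectors of $\cC$ supported in $A$. For symmetric channels, let $\cU$ be the set of unobserved users, and let $s(c)=\{k\notin\cU:c_k\ne0\}$ for $c\in\cC$. Call $c$ \emph{minimal} if $s(c)$ is nonempty and is inclusion-minimal among the nonempty sets of this form. Call $c$ \emph{critical} if it is minimal and $\bG c\notin\bG\cC_\cU$. Define the set of \emph{implicated} users and the augmented matrix by
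\begin{equation}
\cI\triangleq\bigcup_{c\ \rm critical}s(c),\qquad \Gb\triangleq[\bG;\mathbf{I}_\cI],
\end{equation}
where $\mathbf{I}_\cI$ consists of the rows of the $K\times K$ identity matrix indexed by $\cI$. When all users are observed, a user is implicated if it takes part in a minimal linear dependence among the columns of $\bF$ that the columns of $\bG$ do not satisfy.

\begin{theorem}\label{thm:main}
For all $\bF,\bG$ and all symmetric channels with $\theta_1,\dots,\theta_K\in[0,1)$,
\begin{align}
\RZ^{\rm perf}&=\rank(\Gb|\bF), \label{eq:perf}\\
\RZ(0)&=\rank(\bG|\bF)+I(\w_\cI;\y_\cI\mid\f,\g). \label{eq:van}
\end{align}
Both rates are achievable with messages of $L$ symbols. The first is achieved by a linear scheme with $L=1$, and every rate above the second is achieved with unnormalized leakage $\Lambda\to0$.
\end{theorem}

Call $\bF$ \emph{connected} if $\cC\ne\cC_A\oplus\cC_{[K]\setminus A}$ for every nonempty proper subset $A$. Examples are the all-ones row and every MDS matrix with $M<K$. If $\bF$ is connected, $\rank(\bG|\bF)\ge1$ and all users are observed, then $\cI=[K]$ by Lemma \ref{lem:split} below. Theorem \ref{thm:main} then reads
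\begin{equation}\label{eq:conn}
\RZ^{\rm perf}=K-M,\qquad \RZ(0)=\rank(\bG|\bF)+I(\w;\y\mid\f,\g)=K-M-H(\w\mid\f,\g,\y).
\end{equation}

For additive noise and a distribution $\nu$ on $\cC$, let $\n\sim\nu$ be independent of $\e$ and put
\begin{equation}
r(\nu)\triangleq I(\n;\e+\n,\bG\e),\qquad d(\nu)\triangleq I(\bG\e;\e+\n\mid\bF\e).
\end{equation}

\begin{theorem}\label{thm:add}
For all $\bF,\bG$ and any additive noise, $\RZ(\delta)$ is the minimum of $\sum_j\lambda_jr(\nu_j)$ over all finite convex combinations of distributions $\nu_j$ on $\cC$, with weights $\lambda_j$, such that $\sum_j\lambda_jd(\nu_j)\le\delta$.
\end{theorem}

\begin{remark}\label{rem:special}
The chain rule gives $r(\nu)=H(\bG\e\mid\bF\e)-d(\nu)+I(\n;\e+\n)$. For uniform $\e$ there is no side information, and we get $\RZ(\delta)=\max\{\rank(\bG|\bF)-\delta,0\}$, in agreement with \cite{YuanSun} at $\delta=0$. If $\e$ is uniform on $\ker\mathbf{H}$, the server in effect knows $\mathbf{H}\bW$. Taking $\n$ uniform on $\cC\cap\ker\mathbf{H}$ then gives $\RZ(0)=\rank(\bG|[\bF;\mathbf{H}])\le\rank(\bG|\bF)$.
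\end{remark}

\begin{theorem}\label{thm:gen}
Let $\bF$ be connected and $\rank(\bG|\bF)\ge1$. Let the users be observed through independent channels $P_k(y_k|w_k)$ with fixed output alphabets of size at least $q$. Then (\ref{eq:conn}) holds for all $(P_1,\dots,P_K)$ outside a set of Lebesgue measure zero.
\end{theorem}

\begin{theorem}\label{thm:err}
Let $\bF=[1,\dots,1]$ and $\rank(\bG|\bF)\ge1$. For symmetric channels with $\theta_1,\dots,\theta_K\in(0,1)$,
\begin{equation}
\RZ^{\rm err}=(K-1)H(\f\mid\y)-H(\w\mid\f,\g,\y)=\RZ(0)-(K-1)I(\f;\y).
\end{equation}
\end{theorem}

Section \ref{sec:ach} proves the upper bounds in these theorems, and Section \ref{sec:conv} proves the lower bounds.

\section{Achievability Proof}\label{sec:ach}
Two binary examples show why more key is needed and which users need it. In both, $F$ is the sum, an observed bit is flipped with probability $p\in(0,1/2)$, and $h$ denotes the binary entropy function.

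\subsection{Example 1: $K=3$, All Users Observed}
Let $G=W_1$. Without side information, one uniform key bit $S$ suffices:
\[
X_1=W_1+S,\qquad X_2=W_2+S,\qquad X_3=W_3 .
\]
With side information, protecting $\w_1$ means protecting the noise bit $\e_1$. The server may learn $\e_1+\e_2+\e_3$, but this scheme also reveals $\e_3$. Suppose that $\e_1+\e_2+\e_3=0$. If $\e_3=1$, then $\e_1$ is uniform. If $\e_3=0$, then $\e_1=1$ with probability $p^2/(p^2+(1-p)^2)<1/2$. So the scheme leaks through the input of User 3.

A uniform zero-sum mask removes the leak at a cost of two key bits. Over a long block, we can instead draw the mask from a shorter random list of zero-sum matrices. The uncertainty left in the inputs given $(F,G,\bY)$, which is $2h(p)-h(2p(1-p))$ per column, supplies the missing randomness. This gives vanishing leakage at rate $2-2h(p)+h(2p(1-p))$.

\subsection{Example 2: $K=4$, User 4 Unobserved}
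Here the minimal vectors are the indicator vectors of $\{1,4\}$, $\{2,4\}$ and $\{3,4\}$. If $G=W_1$, only the first is critical, so $\cI=\{1\}$. The scheme
\[
X_1=W_1+S,\qquad X_2=W_2,\qquad X_3=W_3,\qquad X_4=W_4+S
\]
is perfectly secure, since $W_4$ is still uniform given the observations and hides $W_1$ in $W_1+W_4$. If instead $G=W_4$, all three minimal vectors are critical. Then $\cI=\{1,2,3\}$, and Theorem \ref{thm:main} says that perfect security takes three key bits. The only input that is expensive to protect is the unobserved one.

\subsection{General Achievability Proof}
The random list of Example 1 works for any channel and any mask distribution.

\begin{lemma}\label{lem:cover}
Consider any channel, and let $\n\sim\nu$ take values in $\cC$, independently of $(\w,\y)$. For every $R>I(\n;\w+\n,\g,\y)$ there are correct schemes with messages of $L$ symbols, $\LZ=\lceil LR\rceil$, and
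\[
\Lambda=L\,I(\g;\w+\n\mid\f,\y)+o(1)\qquad\mbox{as }L\to\infty .
\]
\end{lemma}
\begin{proof}
We use the soft covering lemma \cite{Wyner}, \cite[Secs.~IV and VII]{Cuff}. It states the following for a finite memoryless channel and an input law $\nu$. If codewords are drawn i.i.d.\ from $\nu^{\otimes L}$ at a rate above the mutual information, then the output of a uniformly chosen codeword has expected total variation distance from the i.i.d.\ output law that is exponentially small in $L$.

Apply this to the channel $\n\mapsto(\w+\n,\g,\y)$, and fix a codebook $\bN(\cdot)$ at least as good as the average. Let $Z_\Sigma$ be uniform, let $Z_k$ be the $k$-th row of $\bN(Z_\Sigma)$, and send $X_k=W_k+Z_k$. Then $\bF X=F$. The leakage is a signed sum of four entropies of functions of $(X,G,\bY)$. The alphabets have size exponential in $L$, so an exponentially small change in total variation changes each entropy by $o(1)$.
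\end{proof}

For additive noise, $\y$ is independent of $(\e,\n)$ and $\w=\y+\e$, so
\begin{equation}\label{eq:rd}
I(\n;\w+\n,\g,\y)=r(\nu),\qquad I(\g;\w+\n\mid\f,\y)=d(\nu).
\end{equation}
Key lengths and leakages add when schemes are run independently on disjoint blocks. This proves the achievability of Theorem \ref{thm:add}.

For Theorem \ref{thm:gen}, take $\n$ uniform on $\cC$. Then $\w+\n$ is independent of $(\w,\y)$ given $\f$, so sending $\w+\n$ is perfectly secure at rate $K-M$. Moreover,
\[
I(\n;\w+\n,\g,\y)=I(\w;\g,\y\mid\w+\n)=I(\w;\g,\y\mid\f),
\]
so Lemma \ref{lem:cover} achieves the second rate in (\ref{eq:conn}).

For Theorem \ref{thm:main}, we must show that the observed users outside $\cI$ need no mask. Denote them by $\cJ=[K]\setminus(\cU\cup\cI)$. We use three elementary facts. The first two follow by subtracting multiples of minimal vectors to cancel coordinates, and the third is linear duality.
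\begin{enumerate}
\item[(P1)] Every $c\in\cC$ is the sum of a vector in $\cC_\cU$ and of minimal vectors $c'$ with $s(c')\subseteq s(c)$.
\item[(P2)] If $c$ is minimal, then $\cC_{\cU\cup s(c)}=\cC_\cU\oplus\spn(c)$.
\item[(P3)] A minimal $c$ is critical if and only if some $\gamma$ in the row space of $\bG$ vanishes on $\cC_\cU$ and has $\gamma c\ne0$.
\end{enumerate}
The next lemma is a linear counterpart of Lehman's theorem that a connected matroid is determined by the circuits through one element \cite{Lehman}.

\begin{lemma}\label{lem:split}
Let $\cD$ be the span of $\cC_\cU$ and the critical vectors. Then
\[
\cD=\cC_{\cU\cup\cI},\qquad \cC=\cD+\cC_{\cU\cup\cJ},\qquad \bG\cC_{\cU\cup\cJ}=\bG\cC_\cU,\qquad \Gb\cC=\Gb\cD .
\]
\end{lemma}
\begin{proof}
We claim that every minimal $c'$ with $s(c')\cap\cI\neq\emptyset$ lies in $\cD$. We may assume that $c'$ is not critical. Among the critical $c$ with $s(c)\cap s(c')\ne\emptyset$, choose one for which $T=s(c)\cup s(c')$ is smallest. Take $\gamma$ for $c$ as in (P3), so that $\gamma c'=0$, and put $\mathcal{V}=\cC_{\cU\cup T}$. By (P2), the set $s(c)\setminus s(c')$ is nonempty.

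Let $m\in s(c)\setminus s(c')$, and suppose that $v\in\mathcal{V}$ has $v_m=0$ and $\gamma v\ne0$. By (P1) and (P3), there is a critical $b$ with $s(b)\subseteq T\setminus\{m\}$. Since $c$ is minimal, $s(b)$ is not contained in $s(c)$, so it meets $s(c')$. This contradicts the choice of $c$. Hence the nonzero functionals $v\mapsto v_m$ and $v\mapsto\gamma v$ have the same kernel in $\mathcal{V}$. As this holds for every such $m$, that kernel is $\cC_{\cU\cup s(c')}$, and therefore $\mathcal{V}=\cC_\cU\oplus\spn(c,c')$.

Now take $k\in s(c)\cap s(c')$ and put $c''=c-(c_k/c'_k)c'$. The vectors of $\mathcal{V}$ that vanish at $k$ form $\cC_\cU\oplus\spn(c'')$, so $c''$ is minimal. It is critical because $\gamma c''=\gamma c\ne0$. Since $c'$ is a multiple of $c-c''$, the claim follows.

Thus each minimal vector either lies in $\cD\subseteq\cC_{\cU\cup\cI}$, or lies in $\cC_{\cU\cup\cJ}$ and is not critical. Together with (P1), this gives the first three identities. The fourth follows from the second and third, because $\mathbf{I}_\cI$ vanishes on $\cC_{\cU\cup\cJ}$.
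\end{proof}

Choose a subspace $\mathcal{N}\subseteq\cD$ that $\Gb$ maps bijectively onto $\Gb\cC$, and let $\nu^*$ be uniform on $\mathcal{N}$. We show that $d(\nu^*)=0$.

The kernel of $\Gb$ in $\cD$ is $\cC_\cU\cap\ker\bG$. Adding an independent uniform vector of this kernel to $\e$ changes neither the law of $\e$ nor the values $\bF\e$ and $\bG\e$. So $(\bF\e,\bG\e,\e+\n)$ has the same law as it would for $\n$ uniform on $\cD$. It therefore suffices to show that $\bG\e$ is independent of the coset $\e+\cD$ given $\bF\e$.

By Lemma \ref{lem:split}, $\cC_\cU$ has a complement $\cD'$ in $\cC_{\cU\cup\cJ}$ with $\bG\cD'=\{0\}$, and $\cC=\cD\oplus\cD'$. Given $\bF\e=\bF u$, write $\e=u+a+b$ with $a\in\cD$ and $b\in\cD'$. The probability of $(a,b)$ is proportional to
\[
\prod_{k\in\cI}\Pr(\e_k=u_k+a_k)\ \prod_{k\in\cJ}\Pr(\e_k=u_k+b_k),
\]
so $a$ and $b$ are independent. Since $a$ determines $\bG\e$ and $b$ determines $\e+\cD$, we obtain $d(\nu^*)=0$. By (\ref{eq:rd}), sending $\w+\n$ with $\n\sim\nu^*$ is perfectly secure. It uses $\dim\Gb\cC=\rank(\Gb|\bF)$ key symbols, which achieves (\ref{eq:perf}).

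Finally, consider any $\nu$ under which $\Gb\n$ is uniform on $\Gb\cC$. Then
\begin{equation}\label{eq:rbound}
r(\nu)=I(\n;\bG\n,\e+\n)\ge I\big(\n;\bG\n,(\e+\n)_\cI\big)=I(\w;\g,\y_\cI\mid\f).
\end{equation}
The last equality holds because, given $\f$, the vector $\Gb\w$ is distributed as a translate of $-\Gb\n$. By the chain rule, the right side of (\ref{eq:rbound}) equals that of (\ref{eq:van}). Under $\nu^*$ we have $\n_\cJ=0$, so $(\e+\n)_{\cU\cup\cJ}$ is independent of $(\n,\e_\cI)$ and (\ref{eq:rbound}) is an equality. Lemma \ref{lem:cover} now achieves (\ref{eq:van}) with $\Lambda\to0$.

\subsection{Achievability with Decoding Errors}
For Theorem \ref{thm:err}, the users first compress with a common matrix, as in K\"orner--Marton coding \cite{KornerMarton}. Put
\[
\alpha=H(\f\mid\y)=H(\bF\e),\qquad \tau=H(\w\mid\f,\g,\y)=H(\e\mid\bF\e,\bG\e).
\]
The entries of $\e$ are independent, so $H(\e_k)\le\alpha$ for all $k$, and $\tau\le(K-1)\alpha-H(\bG\e\mid\bF\e)<(K-1)\alpha$. For small $\epsilon>0$ and large $L$, let
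\[
m=\lceil L(\alpha+\epsilon)\rceil,\qquad \LZ=\lfloor(K-1)m-L(\tau+2\epsilon)\rfloor>0 .
\]
Draw $\bB\in\Fq^{L\times m}$ uniformly. For each key value $z$, draw independently a uniform $K\times m$ matrix $\bN(z)$ with columns in $\cC$. With $Z_\Sigma$ uniform, the users send the rows of $X=\bW\bB+\bN(Z_\Sigma)$.

The server forms $\bV=X-\bY\bB=\bE\bB+\bN(Z_\Sigma)$. By linear source coding, $\bF\bE$ and each row of $\bE$ can be recovered from their products with $\bB$ with probability $1-o(1)$. In particular, $\bF\bV=\bF\bE\bB$ yields $\bF\bE$ and hence $F$. For every choice of $\bB$ and $\bN(\cdot)$,
\begin{equation}\label{eq:errleak}
\Lambda=I(\bG\bE;\bV\mid\bF\bE)\le(K-1)m-H(\bV\mid\bF\bE,\bG\bE).
\end{equation}
Given $(\bF\bE,\bG\bE)$, with probability $1-o(1)$ the matrix $\bE$ lies in a list of at most $q^{L(\tau+\epsilon)}$ conditionally typical matrices $\bE'$. For each such $\bE'$ and each $z\ne Z_\Sigma$, the equation $\bE'\bB+\bN(z)=\bV$ holds with probability at most $q^{-(K-1)m}$. By the union bound, $(\bV,\bF\bE,\bG\bE)$ determines $Z_\Sigma$, then $\bE\bB$, and then $\bE$, with probability $1-o(1)$.

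Fix $\bB$ and $\bN(\cdot)$ for which this error probability and that of the server are both $o(1)$. Fano's inequality gives $H(\bV\mid\bF\bE,\bG\bE)\ge\LZ+L\tau-o(L)$, so $\Lambda\le2\epsilon L+o(L)$ by (\ref{eq:errleak}). Letting $\epsilon\to0$ achieves the rate $(K-1)\alpha-\tau$.

\section{Converse Proof}\label{sec:conv}
We begin with four lemmas. The first two reduce an arbitrary scheme to additive masks, and the other two determine what a secure mask must cover.

A \emph{posterior} is a distribution $\mu$ on a set $\cA$ of the form $\{\bW:\bF\bW=\mbox{constant}\}$, for any number of columns. Draw $\bW$ from $\mu$ and pass it through the channel. We write $\mu$ also for the resulting joint law, and $p_\cA$ for the joint law obtained from the uniform distribution on $\cA$. Define
\begin{equation}
\rho(\mu)\triangleq I_\mu(\bW;G,\bY),\qquad \Delta(\mu)\triangleq\Ex_\mu\log\frac{\mu(G\mid\bY)}{p_\cA(G\mid\bY)}\ge0 .
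\end{equation}
Both are continuous in $\mu$. Suppose that a random variable $U$ determines $F$ and that $U-\bW-\bY$ is a Markov chain. If $\mu_U$ denotes the conditional law of $\bW$ given $U$, then
\begin{equation}\label{eq:post}
I(\bW;G,\bY\mid U)=\Ex\rho(\mu_U),\qquad I(G;U\mid F,\bY)=\Ex\Delta(\mu_U).
\end{equation}
The same identities apply to a single column.

\begin{lemma}\label{lem:single}
For any channel, every correct scheme has $\LZ\ge H(\bW\mid X)$. Further, there is a random single-column posterior $\mu$, whose coset $\cA$ is uniformly distributed, such that
\[
\Ex\rho(\mu)\le\LZ/L,\qquad \Ex\Delta(\mu)\le\Lambda/L .
\]
\end{lemma}
\begin{proof}
For each key value of positive probability, the encoder of each user is injective. Otherwise two inputs differing in one row would produce the same messages, while their values of $F$ differ because $\bF$ has no zero column. So $(X,Z_\Sigma)$ determines $\bW$, and $H(\bW\mid X)\le\LZ$. With $U_i=(X,\g^{<i},\y^{<i})$,
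\begin{equation}
\LZ\ge I(\bW;G,\bY\mid X)=\sum_{i=1}^LI(\bW;\g^i,\y^i\mid U_i)\ge\sum_{i=1}^LI(\w^i;\g^i,\y^i\mid U_i).
\end{equation}
The chain rule and the independence of the columns give
\begin{equation}\label{eq:chain}
\Lambda=\sum_{i=1}^LI\big(\g^i;X,\g^{<i},\f^{\ne i},\y^{\ne i}\mid\f^i,\y^i\big),
\end{equation}
which is at least $\sum_iI(\g^i;U_i\mid\f^i,\y^i)$. Now $U_i$ determines $\f^i$, and $U_i-\w^i-\y^i$ is a Markov chain. Choose $i$ uniformly, let $\mu$ be the law of $\w^i$ given $U_i$, and apply (\ref{eq:post}).
\end{proof}

\begin{lemma}\label{lem:mask}
Consider additive noise and a posterior $\mu$ on $\cA$. Fix $\bW_0\in\cA$ and put $\bN=\bW_0-\bW$ with $\bW\sim\mu$. Then $\bN$ has columns in $\cC$, is independent of $\bE$, and
\[
\rho(\mu)=I(\bN;\bE+\bN,\bG\bE),\qquad \Delta(\mu)=I(\bG\bE;\bE+\bN\mid\bF\bE).
\]
\end{lemma}
\begin{proof}
We have $\bY=\bW_0-(\bE+\bN)$ and $G=\bG\bY+\bG\bE$. This gives the formula for $\rho$, and also $H_\mu(G\mid\bY)=H(\bG\bE\mid\bE+\bN)$. The value $p_\cA(G\mid\bY)$ is the conditional probability of the realized $\bG\bE$ given the realized $\bF\bE$. Hence $\Delta(\mu)=H(\bG\bE\mid\bF\bE)-H(\bG\bE\mid\bE+\bN)$. The formula for $\Delta$ follows since $\bF\bE=\bF(\bE+\bN)$.
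\end{proof}

The next lemma is the main step. Fix a nontrivial additive character $\chi$ of $\Fq$, and for a row vector $\eta\in\Fq^{1\times K}$ define
\[
a(\eta)\triangleq\Ex\big[\chi(\eta\e)\mid\bF\e=0\big].
\]

\begin{lemma}\label{lem:fkg}
For symmetric channels, $a(\eta)\ge0$ for all $\eta$. If $\xi$ lies in the row space of $\Gb$ and does not vanish on $\cC$, then some $\gamma$ in the row space of $\bG$ satisfies
\[
a(\xi+\gamma)>a(\xi)\,a(\gamma).
\]
\end{lemma}
\begin{proof}
Generate $\e$ as follows. Include each $k$ in a random set $A$ independently with probability $1-\theta_k$, and let $\e$ be uniform on the vectors supported in $A$. Let $\bF_A$ consist of the columns of $\bF$ indexed by $A$. Conditioned on $\bF\e=0$, the set $A$ has law
\begin{equation}\label{eq:rc}
\phi(A)\ \propto\ q^{-\rank(\bF_A)}\prod_{k\in A}(1-\theta_k)\prod_{k\notin A}\theta_k ,
\end{equation}
which is positive exactly when $A\supseteq\cU$. Given $A$ as well, $\e$ is uniform on $\cC_A$, so $\eta\e$ is either identically zero or uniform. Therefore
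\[
a(\eta)=\phi(\mathcal{E}_\eta),\qquad\mbox{where }\mathcal{E}_\eta\triangleq\{A\supseteq\cU:\eta\mbox{ vanishes on }\cC_A\}.
\]

The FKG inequality \cite{FKG} states that if a positive probability measure on a finite distributive lattice satisfies $\phi(A\cup B)\phi(A\cap B)\ge\phi(A)\phi(B)$, then any two decreasing events are nonnegatively correlated. The measure (\ref{eq:rc}) satisfies this condition on $\{A:A\supseteq\cU\}$ because rank is submodular. Each $\mathcal{E}_\eta$ is decreasing, and $\mathcal{E}_{\xi+\gamma}\cap\mathcal{E}_\xi=\mathcal{E}_\gamma\cap\mathcal{E}_\xi$. Hence
\[
a(\xi+\gamma)\ge a(\xi)\,a(\gamma)+\phi(\mathcal{E}_{\xi+\gamma}\setminus\mathcal{E}_\xi).
\]
It remains to find $\gamma$ and a set $A\in\mathcal{E}_{\xi+\gamma}\setminus\mathcal{E}_\xi$.

Suppose first that $\xi$ does not vanish on $\cC_\cU$. By the definition of $\Gb$, there is a $\gamma$ in the row space of $\bG$ such that $\xi+\gamma$ is supported in $\cI$. Then $A=\cU$ works.

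Suppose next that $\xi$ vanishes on $\cC_\cU$. Since $\Gb\cC=\Gb\cD$ by Lemma \ref{lem:split}, $\xi$ does not vanish on $\cD$, so $\xi c\ne0$ for some critical $c$. By (P3) and scaling, some $\gamma$ in the row space of $\bG$ vanishes on $\cC_\cU$ and has $\gamma c=-\xi c$. By (P2), $A=\cU\cup s(c)$ works.
\end{proof}

The correlations in Lemma \ref{lem:fkg} all have the same sign. They therefore cannot cancel across columns, and we obtain a statement for every block length.

\begin{lemma}\label{lem:rigid}
Consider symmetric channels. Let $\bN$ be a random $K\times L$ matrix with columns $\n^i\in\cC$, independent of $\bE$. If $I(\bG\bE;\bE+\bN\mid\bF\bE)=0$, then $\Gb\bN$ is uniform on $(\Gb\cC)^L$.
\end{lemma}
\begin{proof}
Every nontrivial character of $(\Gb\cC)^L$, evaluated at $\Gb\bN$, has the form $\prod_i\chi(\xi_i\n^i)$, where the $\xi_i$ lie in the row space of $\Gb$ and do not all vanish on $\cC$. We show that its expectation $\beta$ is zero.

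If $\xi_i$ vanishes on $\cC$, set $\gamma_i=0$, so that $a(\xi_i+\gamma_i)=a(\xi_i)a(\gamma_i)=1$. Otherwise take $\gamma_i$ from Lemma \ref{lem:fkg}. Condition on $\bF\bE=0$. The columns $\e^i$ remain independent of each other and of $\bN$, and the law of $\bN$ is unchanged. By hypothesis, $\prod_i\chi(\xi_i(\e^i+\n^i))$ is independent of $\prod_i\chi(\gamma_i\e^i)$. Taking the expectation of their product gives
\[
\beta\prod_{i=1}^La(\xi_i+\gamma_i)=\beta\prod_{i=1}^La(\xi_i)\,a(\gamma_i).
\]
Each factor $a(\xi_i+\gamma_i)$ is positive and at least as large as the corresponding nonnegative factor on the right, and at least one is strictly larger. Thus $\beta=0$.
\end{proof}

We can now prove the four lower bounds.

\begin{proof}[Converse of Theorem \ref{thm:add}]
By Lemmas \ref{lem:single} and \ref{lem:mask}, the pair $(\LZ/L,\Lambda/L)$ is coordinatewise at least some point in the convex hull of the pairs $(r(\nu),d(\nu))$. This convex hull is compact, so the bound passes to the limit in the definition of $\RZ(\delta)$.
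\end{proof}

\begin{proof}[Converse of Theorem \ref{thm:main}]
Suppose that $\Lambda=0$. By (\ref{eq:post}) with $U=X$, we have $\Delta(\mu_x)=0$ for every message value $x$ of positive probability. By Lemmas \ref{lem:mask} and \ref{lem:rigid}, given $X=x$ the matrix $\Gb\bW$ is uniform on a translate of $(\Gb\cC)^L$. Hence
\[
\LZ\ge H(\bW\mid X)\ge L\dim\Gb\cC=L\rank(\Gb|\bF),
\]
which proves (\ref{eq:perf}). Next, Theorem \ref{thm:add} gives $\RZ(0)=\min\{r(\nu):d(\nu)=0\}$. For every such $\nu$, Lemma \ref{lem:rigid} with $L=1$ shows that $\Gb\n$ is uniform on $\Gb\cC$. So (\ref{eq:rbound}) applies and proves (\ref{eq:van}).
\end{proof}

\begin{remark}
Suppose that $\cI=[K]$ and $\Lambda=0$. The proof shows that $\bW$ is uniform on a coset of $\cC^L$ given $X$, so the scheme reveals nothing at all beyond $F$. Each coordinate is nonzero on some critical vector, so $L=H(W_k\mid X)\le H(Z_k)$. Thus every user needs a key of $L$ symbols, and by injectivity a message of $L$ symbols. The uniform mask on $\cC$ attains both bounds together with the optimal total key rate.
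\end{remark}

\begin{proof}[Converse of Theorem \ref{thm:gen}]
We may assume that all transition probabilities are positive. For a coset $\cA$ of $\cC$ and a function $\mu:\cA\to\mathbb{R}$, consider the linear condition
\begin{equation}\label{eq:lin}
\mbox{for every }y,\quad\sum_{w\in\cA}\mu(w)\,p_\cA(w\mid g,y)\ \mbox{ is the same for all }g\in\bG\cA .
\end{equation}
If $\mu$ is a distribution, Bayes' rule shows that for fixed $y$ this sum is proportional to $\mu(g|y)/p_\cA(g|y)$. In that case (\ref{eq:lin}) is equivalent to $\Delta(\mu)=0$, and the same holds for several columns. Constants always satisfy (\ref{eq:lin}). Call the channel \emph{rigid} if, for every $\cA$, they are the only solutions.

Symmetric channels with all $\theta_k\in(0,1)$ are rigid. Indeed, adding a constant to a nonconstant solution and rescaling would give a nonuniform posterior with $\Delta=0$. This contradicts Lemmas \ref{lem:mask} and \ref{lem:rigid}, since $\cI=[K]$. Splitting an output letter into proportional copies preserves rigidity, so a rigid channel exists for the given output alphabets. For each $\cA$, rigidity says that the system (\ref{eq:lin}) has a nonzero minor of order $|\cA|-1$. These minors are rational functions of the transition probabilities, so almost every $(P_1,\dots,P_K)$ is rigid. Fix a rigid channel.

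First let $\Lambda/L\to0$ along a sequence of correct schemes, and take $\mu$ from Lemma \ref{lem:single}. The function $\Delta$ is continuous on a compact set and vanishes only at uniform posteriors. So the distance from $\mu$ to the uniform law on its coset tends to zero in probability. Since that coset is uniformly distributed, $\Ex\rho(\mu)\to I(\w;\g,\y\mid\f)$. This is the required bound on $\RZ(0)$.

Now let $\Lambda=0$, and let $\mu$ be the law of $\bW$ given $X=x$, on $\cA_1\times\cdots\times\cA_L$. Since $\Delta(\mu)=0$, the quantity
\[
\Psi=\sum_{w^1,\dots,w^L}\mu(w^1,\dots,w^L)\prod_{i=1}^Lp_{\cA_i}(w^i\mid g^i,y^i)
\]
does not depend on $g^1,\dots,g^L$. Fix $(g^j,y^j)$ for all $j\ne i$ and carry out the sums over these $w^j$. The resulting function of $w^i$ satisfies (\ref{eq:lin}), so it is constant, and $\Psi$ does not depend on $y^i$ either. Thus $\Psi$ is a constant. The vectors $p_{\cA_i}(\cdot\mid g,y)$ span $\mathbb{R}^{\cA_i}$, because a function orthogonal to all of them is constant by rigidity and hence zero. The function $\mu-\Psi$ is orthogonal to all their tensor products, so $\mu$ is uniform. Therefore $\LZ\ge H(\bW\mid X)=(K-M)L$.
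\end{proof}

\begin{proof}[Converse of Theorem \ref{thm:err}]
Take a sequence of schemes whose error probability and leakage rate tend to zero, and write $o(L)$ for quantities whose ratio to $L$ tends to zero. The identity (\ref{eq:chain}) does not use correctness. With $U_i=(X,F,\y^{\ne i})$, it gives $\sum_iI(\g^i;U_i\mid\f^i,\y^i)=o(L)$. The channel is rigid, as shown in the previous proof. So (\ref{eq:post}) and the same compactness argument yield
\begin{equation}\label{eq:col}
\sum_{i=1}^LI(\w^i;U_i\mid\f^i)=o(L).
\end{equation}

Fix a user $k$, and let the subscript $-k$ denote all other users. The variable $T_i=(X_{-k},\f^{\ne i},\y^{\ne i})$ is a function of $U_i$. The pair $(T_i,\w^i_{-k})$ is independent of $\w^i_k$, and $\w^i_{-k}$ is independent of the sum $\f^i$. Therefore
\[
I(\w^i;T_i)=I(\w^i_{-k};T_i)\le I(\w^i_{-k};T_i\mid\f^i)\le I(\w^i;U_i\mid\f^i).
\]
By (\ref{eq:col}) and the Markov chain $T_i-\w^i-\y^i$,
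\[
I(F;X_{-k}\mid\bY)=\sum_{i=1}^LI(\f^i;X_{-k}\mid\bY,\f^{<i})\le\sum_{i=1}^LI(\w^i,\y^i;T_i)=\sum_{i=1}^LI(\w^i;T_i)=o(L).
\]
Fano's inequality gives $H(F\mid X,\bY)=o(L)$. It follows that
\begin{align*}
H(X\mid\bY)&\ge\sum_{k=1}^KH(X_k\mid X_{-k},\bY)\\
&\ge\sum_{k=1}^K\big[H(F\mid X_{-k},\bY)-H(F\mid X,\bY)\big]=KL\,H(\f\mid\y)-o(L).
\end{align*}
On the other hand, $X$ is a function of $(\bW,Z_\Sigma)$, so
\begin{align*}
H(X\mid\bY)&=I(X;F\mid\bY)+\Lambda+H(X\mid F,G,\bY)\\
&\le L\,H(\f\mid\y)+o(L)+\LZ+L\,H(\w\mid\f,\g,\y).
\end{align*}
Comparing the two bounds completes the proof.
\end{proof}

\section{Discussion}\label{sec:dis}
Two settings remain open. The first is a channel that is neither additive nor rigid. A small instance has $K=3$, $F=W_1+W_2+W_3$ and $G=W_1$ over $\mathbb{F}_5$, with one noisy bit observed about each input symbol. Lemmas \ref{lem:cover} and \ref{lem:single} still bound the rate, but a posterior need not correspond to a mask, and we do not know whether the bounds meet. The second is decoding with vanishing error when $M\ge2$. Different combinations of the rows of $\bF$ may then be compressible to different extents.

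The closest work is that of Yuan and Sun \cite{YuanSun}, whose theorem is the case $\theta_1=\cdots=\theta_K=0$ of (\ref{eq:perf}). Hu and Ulukus \cite{HuUlukus} study individual key rates in the same model, and Chou, Kliewer and Yener \cite{Chou} determine the tradeoff between key and leakage for the sum when all inputs are protected. In \cite{Chou} and in weakly secure summation \cite{LiZhaoSun}, the server's extra knowledge consists of the exact inputs and keys of colluding users. We are not aware of an earlier characterization of the key cost of protecting a function of the inputs from a server with noisy observations.

Several ideas used here come from other settings. For a single sender, Schieler and Cuff \cite[Corollary~1]{SchielerCuff} obtain a key rate of the same conditional mutual information form as in Lemma \ref{lem:single}, and achieve it by soft covering. Lemma \ref{lem:mask} shows that under additive noise such a bound can be met by separate encoders and a decoder without a key. The use of residual source entropy in place of key underlies entropic security \cite{RussellWang,DodisSmith}. Calmon et al.\ \cite{Calmon} observe that perfectly hiding one Boolean function with an additive pad can be as hard as hiding the whole plaintext. Data, Prabhakaran and Prabhakaran \cite{Data} separate perfect from asymptotic secure computation of a sum of correlated inputs. Finally, (\ref{eq:rc}) is the matroid version of the random-cluster measure of Fortuin and Kasteleyn \cite{FK}, and deriving nonnegative correlations from such a measure is a standard use of \cite{FKG}. What determines the key rate is the set of directions in which the correlation is strictly positive, and this is what Lemmas \ref{lem:split} and \ref{lem:fkg} supply.

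\begin{thebibliography}{99}
\bibitem{ZhaoSun} Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{YuanSun} X.~Yuan and H.~Sun, ``Vector linear secure aggregation,'' arXiv:2502.09817, 2025.
\bibitem{FKG} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Commun. Math. Phys.}, vol.~22, pp.~89--103, 1971.
\bibitem{SchielerCuff} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. arXiv:1305.3905.
\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~163--179, 1975.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013. arXiv:1208.4415.
\bibitem{Lehman} A.~Lehman, ``A solution of the Shannon switching game,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~12, pp.~687--725, 1964.
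\bibitem{KornerMarton} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~219--221, 1979.
\bibitem{HuUlukus} L.~Hu and S.~Ulukus, ``On the capacity region of individual key rates in vector linear secure aggregation,'' arXiv:2601.03241, 2026.
\bibitem{Chou} R.~A. Chou, J.~Kliewer, and A.~Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.
\bibitem{LiZhaoSun} Z.~Li, Y.~Zhao, and H.~Sun, ``Weakly secure summation with colluding users,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{RussellWang} A.~Russell and H.~Wang, ``How to fool an unbounded adversary with a short key,'' in \emph{Proc. EUROCRYPT}, 2002.
\bibitem{DodisSmith} Y.~Dodis and A.~Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{Proc. TCC}, 2005.
\bibitem{Calmon} F.~du~Pin Calmon, M.~M\'edard, M.~Varia, K.~R. Duffy, M.~M. Christiansen, and L.~M. Zeger, ``Hiding symbols and functions: New metrics and constructions for information-theoretic security,'' arXiv:1503.08513, 2015.
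\bibitem{Data} D.~Data, V.~M. Prabhakaran, and M.~M. Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1512.07735.
\bibitem{FK} C.~M. Fortuin and P.~W. Kasteleyn, ``On the random-cluster model I: Introduction and relation to other models,'' \emph{Physica}, vol.~57, pp.~536--564, 1972.
\end{thebibliography}

\end{document}
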